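\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\maj}{maj}
\def\bfx{\mathbf{x}}
\def\gZ{\mathsf{Z}}\def\gA{\mathsf{A}}\def\gB{\mathsf{B}}
\def\gC{\mathsf{C}}\def\gD{\mathsf{D}}\def\gE{\mathsf{E}}\def\gX{\mathsf{X}}

\begin{document}

\title{\LARGE\textbf{Convergence of Min-Sum Loopy Belief Propagation in Block Interpolation\\ Is PSPACE-Complete}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-Sum Loopy Belief Propagation (LBP) is known to interpolate a square block of the uniform Ising model correctly, in a linear number of iterations, when the boundary consists of one black run and one white run. We prove that with an arbitrary boundary the same algorithm performs universal space-bounded computation, already on a $2\times N$ block. It is PSPACE-complete to decide from the boundary colors whether LBP converges, or whether it converges to a MAP interpolation, and convergence can take $2^{N^{\Omega(1)}}$ iterations. On square blocks of odd side, sixteen black boundary sites can make LBP wrong at all but 64 sites.
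\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines how hard it is to tell whether Loopy Belief Propagation (LBP) solves a block interpolation problem. A rectangular block of a grid graph is surrounded by black and white boundary sites, and the block is to be colored so that as few edges as possible join sites of different colors. This is MAP estimation in a uniform ferromagnetic Ising model, and it is the decoding step in cutset coding of bilevel images \cite{reyes2011,reyes2014}. It is also about the simplest loopy setting for Min-Sum LBP. All couplings are equal, there is no evidence inside the block, and every message is $-1$, $0$ or $1$.

Wang, Reyes and Neuhoff \cite{wang2017} proved that on an $N\times N$ block with a one-run boundary, LBP computes the exact min-marginal differences in $2N$ iterations. They expected the algorithm to be effective more generally, and they left open the problem of understanding its correct convergence for all boundaries. One would hope for a criterion that can be checked from the boundary, together with a polynomial bound on the number of iterations. Convergence criteria are known for graphs with one cycle \cite{weiss2000}, for bipartite matching \cite{bayati2008} and for min-cost flow \cite{gamarnik2012}; see \cite{weiss2001,zivan2020} for results on general graphs. On ferromagnets whose fields all have the same sign, suitably initialized sum-product converges to the Bethe optimum \cite{koehler2019}. On weighted attractive models min-sum can stop at a wrong fixed point \cite{kulesza2007}, although a special schedule with damping turns it into a graph cut algorithm \cite{tarlow2011}.

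We show in Theorem \ref{thm:main} that there is no polynomial bound on the number of iterations, and no efficiently checkable criterion unless $\mathrm{P}=\mathrm{PSPACE}$. This holds for blocks of height two, where the interpolation problem itself is solved by dynamic programming with four states per column. The algorithm is exactly that of \cite{wang2017}, with parallel updates, no damping, and all messages starting at zero. We do not know the complexity of the convergence problem for square blocks, but Proposition \ref{prop:square} shows that LBP can fail on them at almost every site.

The closest earlier hardness results concern majority dynamics. With parallel updates on an undirected graph, majority dynamics has period at most two \cite{goles1980}, and its prediction problem on the square lattice is P-complete \cite{montealegre2026}. PSPACE-completeness appears with block-sequential schedules \cite{goles2016} or directed edges \cite{chistikov2020}; see also \cite{rios2021}. Those PSPACE reductions choose the graph and the initial state. Here the graph is a ladder and the initial state is fixed, so a circuit cannot be laid out in space. We lay it out in time. Long stretches of the ladder act as delay lines, and a program and its data circulate in them as trains of pulses, as in the memories of early stored-program computers. Reducing from iterated monotone circuits, with periodic signals controlling the flow of data, follows \cite{goles2016}.

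Section \ref{sec:background} fixes notation. Section \ref{sec:ladder} rewrites the message recursion for a ladder and states the main result. Section \ref{sec:pulses} proves the lemmas on the motion of pulses, and Section \ref{sec:machine} uses them to build a computer. Section \ref{sec:proof} proves Theorem \ref{thm:main}, and Section \ref{sec:square} treats the square block.

\section{Background and Problem Formulation}\label{sec:background}

\subsection{Blocks, odd bonds, and solutions}

We use the terminology of \cite{wang2017}. A \emph{block} is a rectangle $B\subset\mathbb Z^2$ with the 4-neighbor topology. Its \emph{boundary} $\partial B$ consists of the sites outside $B$ that have a neighbor in $B$, and $\partial i$ is the set of neighbors of a site $i$. Sites take the values $+1$ (black) and $-1$ (white), often written $+$ and $-$.

Fix a boundary configuration $\bfx_{\partial B}$. For a configuration $\bfx_B$, let $O(\bfx_B)$ count the \emph{odd bonds}, that is, the edges meeting $B$ whose endpoints differ. A minimizer of $O$ is a MAP interpolation, or \emph{global solution}. The \emph{local solution} at $i\in B$ is
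$$o_i^*=\min_{\bfx_B:\,x_i=-1}O(\bfx_B)-\min_{\bfx_B:\,x_i=1}O(\bfx_B).$$

\subsection{Belief Propagation}

Written in terms of difference messages \cite{wang2017}, Min-Sum LBP is the following recursion. A boundary site $j$ always sends $m^t_{j\to i}=x_j$. A site $j\in B$ sends $m^0_{j\to i}=0$ and
\begin{equation}\label{eq:bp}
m^t_{j\to i}=\sign\Big\{\sum_{k\in\partial j\setminus i}m^{t-1}_{k\to j}\Big\},\qquad t\ge1,
\end{equation}
where $\sign(0)=0$. The \emph{estimate} of $o_i^*$ is $\hat o^t_i=\sum_{j\in\partial i}m^t_{j\to i}$, and its sign is the color that LBP assigns to $i$.

\subsection{Iterated circuits}

A monotone circuit is one made of AND and OR gates. We use the following PSPACE-complete problem \cite[Lemma 3]{goles2016}. Given a monotone circuit $\Phi:\{0,1\}^k\to\{0,1\}^k$, a vector $z^0\in\{0,1\}^k$ and an index $i_0$, decide whether $\Phi^r(z^0)_{i_0}=1$ for some $r\ge0$.

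\section{Difference messages on a ladder}\label{sec:ladder}

Until Section \ref{sec:square}, $B=\{1,\dots,N\}\times\{1,2\}$. We classify the columns of $B$ by the boundary sites above and below them.

\begin{definition}[\textbf{Gates and wires}]
A column is a \emph{gate of sign $\tau$} if both of these boundary sites have value $\tau$. Otherwise it is \emph{mixed}. A mixed column is \emph{plain} if the upper boundary site is black, and \emph{reversed} if it is white. The mixed columns between two consecutive gates form a \emph{wire}, whose \emph{length} is the distance between the gates. A wire is plain if all its columns are plain.
\end{definition}

In all boundaries that we construct, columns $1$ and $N$ are gates of sign $+$, and the four boundary sites to the left and right of $B$ are black. By (\ref{eq:bp}), the end columns then send $+$ to their neighbors in $B$ at all times $t\ge1$.

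Since the grid is bipartite, the messages split into two classes that never interact (compare \cite{felzenszwalb2006}). Fix $\eta=\pm1$ and let $\pi(c,t)=\eta(-1)^{c+t}$. In \emph{class $\eta$}, the active site of column $c$ at time $t$ is the upper one if $\pi(c,t)=1$, and the lower one otherwise. Let $R(c,t)$, $L(c,t)$ and $S(c,t)$ be its messages to the right, to the left, and to the other site of its column. Let $f(c,t)$ be the value of the boundary site directly above or below it. Thus $f=\pi$ in plain columns, $f=-\pi$ in reversed columns, and $f=\tau$ in a gate of sign $\tau$.

For $1<c<N$, recursion (\ref{eq:bp}) gives $R=L=S=f$ at time $1$, and for $t\ge2$,
\begin{equation}\label{eq:col}
\begin{aligned}
R(c,t)&=\maj\{f(c,t),\,R(c-1,t-1),\,S(c,t-1)\},\\
L(c,t)&=\maj\{f(c,t),\,L(c+1,t-1),\,S(c,t-1)\},\\
S(c,t)&=\maj\{f(c,t),\,R(c-1,t-1),\,L(c+1,t-1)\}.
\end{aligned}
\end{equation}
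We say that at time $t$ column $c$ \emph{receives} $R(c-1,t-1)$ and $L(c+1,t-1)$, and \emph{sends} $R(c,t)$ and $L(c,t)$.

The interpolation problem is trivial for the boundaries that we use.

\begin{proposition}\label{prop:map}
Suppose that the ends are as above and that the signs of the gates alternate. Then the all-black configuration is the unique global solution, and $o^*_i=2$ at each site $i$ of a gate of sign $-$.
\end{proposition}

\begin{proof}
Compare another configuration with the all-black one, and consider a maximal interval of columns that each contain a white site. The number of vertical odd bonds does not decrease in a mixed column, and it increases by $2$ in a gate of sign $+$. In a gate of sign $-$ it decreases by $2$ if both sites are white, and is unchanged otherwise. By alternation, the net decrease over the interval is at most $2$, and a decrease requires an all-white column. The interval also creates at least $2$ horizontal odd bonds, and at least $4$ if it has an all-white column. Hence each interval costs at least $2$. Making only $i$ white costs exactly $2$.
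\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Given a boundary configuration of a $2\times N$ block, each of the following problems is PSPACE-complete.
\begin{enumerate}
\item Do the difference messages converge?
\item Do the signs of the estimates converge to a global solution?
\item For a given site $i$, does $\hat o^t_i$ converge to $o^*_i$?
\end{enumerate}
This remains true for boundaries whose unique global solution is all black. Moreover, there is an $\varepsilon>0$ with the following property. For infinitely many $N$, some boundary makes LBP converge to the global solution, but only after at least $2^{N^\varepsilon}$ iterations. For infinitely many $N$, some boundary makes the eventual period of the messages at least $2^{N^\varepsilon}$.
\end{theorem}

\section{Transmission and reflection}\label{sec:pulses}

The four lemmas of this section hold in both classes, for both values of $\sigma=\pm1$, and with left and right exchanged.

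A \emph{diagonal} is a line $t-c=\text{const}$. It \emph{carries} the messages $R(c,t)$ at its points, and its \emph{predecessor} is the diagonal one step earlier. The function $\pi$ is constant on each diagonal. By (\ref{eq:col}), a diagonal carrying $\sigma$ keeps this value through every column where $f=\sigma$.

\begin{lemma}[\textbf{Gates}]\label{lem:gate}
Consider a gate of sign $\tau$ other than an end column.
\begin{enumerate}[label=(\alph*)]
\item If it receives $\tau$ from some side at time $t-1$, it sends $\tau$ both ways at time $t$. If it receives $-\tau$ from both sides at times $t-1$ and $t$, it sends $-\tau$ both ways at time $t$.
\item If the wire on its left is plain and has length $d$, it sends $\tau$ to the right at times $1,\dots,d$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the message $S$ at time $t-1$ equals $\tau$ in the first case and $-\tau$ in the second, and the claims follow from (\ref{eq:col}).

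For (b), let $c$ be the gate and let $2\le t\le d$. If $\pi(c,t)=\tau$, the arriving diagonal started with value $\tau$ in a plain column and has kept that value. Hence $R(c,t)=S(c,t)=\tau$, as is also true at time $1$. If $\pi(c,t)=-\tau$, then $S(c,t-1)=\tau$, so again $R(c,t)=\tau$.
\end{proof}

If we read $+$ as true, a gate of sign $+$ therefore sends the OR of its two inputs in both directions, and a gate of sign $-$ sends their AND.

\begin{lemma}[\textbf{Transmission}]\label{lem:wire}
Suppose that a wire changes between plain and reversed columns at most $k$ times, and fix $t_0\ge1$. Consider an interval of diagonals, each of which either leaves the left gate with value $\sigma$ at a time $t\ge t_0$, or lies at time $t_0$ in a column of the wire where $R=S=\sigma$. Then all but the first $k+1$ of them carry $\sigma$ all the way to the right gate. If the wire is plain and $\pi=\sigma$ on the first diagonal, then all of them do.
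\end{lemma}

\begin{proof}
Suppose that a diagonal brings $\sigma$ to a mixed column $c$ at time $t$, and that its predecessor brought $\sigma$ there at time $t-1$. Either $f(c,t)=\sigma$, or $f(c,t-1)=\sigma$ and hence $S(c,t-1)=\sigma$. In both cases $R(c,t)=\sigma$. The same holds if the predecessor starts in column $c$ at time $t_0$, since then $S(c,t_0)=\sigma$.

So only the first surviving diagonal can be lost, and only where $f=-\sigma$ on it. The next diagonal then has $f=\sigma$ until the next change of column type.
\end{proof}

A stored program has to survive exponentially many round trips, so we also need a statement in which nothing is lost. Call an interval of times $[t_1,t_2]$ \emph{$\sigma$-aligned} at column $c$ if $\pi(c,t_1)=\sigma$ and $t_2-t_1$ is odd and at least $3$.

\begin{lemma}[\textbf{Reflection}]\label{lem:reflect}
Suppose that a gate sends $\sigma$ into a plain wire of length $d\ge3$ throughout a $\sigma$-aligned interval $[t_1-d,t_2-d]$. Suppose that the gate at the other end either has sign $\sigma$, or receives $\sigma$ from its far side throughout $[t_1,t_2+2]$. Then that gate sends $\sigma$ back throughout $[t_1+2,t_2+2]$, which is $\sigma$-aligned at its column.
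\end{lemma}

\begin{proof}
Let the pulse move to the right, toward a gate at column $c$. By Lemma \ref{lem:wire} the gate receives $\sigma$ on $[t_1,t_2]$, and by Lemma \ref{lem:gate} we have $L(c,t_2-2)=\sigma$. The last diagonal of the pulse gives $R(c-2,t_2-2)=\sigma$. Hence $S(c-1,t_2-1)=\sigma$. Alignment gives $f(c-1,t_2)=\sigma$, and so $R(c-1,t_2)=\sigma$. The pulse has thus been lengthened by its own reflection, and the gate receives $\sigma$ on $[t_1,t_2+1]$. It follows that $S(c,t)=\sigma$ on $[t_1,t_2+1]$, and that $L(c,t)=\sigma$ on $[t_1+1,t_2+2]$.
\end{proof}

The last lemma lets the boundary prescribe the initial contents of a wire. A \emph{seed} centered at $c$ consists of a plain column $c$ and reversed columns $c\pm1$. Its \emph{color} is $\pi(c,1)$. The color is chosen through the parity of $c$, and it is opposite in the two classes. A \emph{$\sigma$-source} is a seed of color $\sigma$ or a gate of sign $\sigma$. Sources are always separated by at least one plain column.

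\begin{lemma}[\textbf{Seeds}]\label{lem:seed}
Let $\mu\ge3$, and let $c$ be more than $3\mu$ columns from the ends. Suppose that each column within distance $3\mu$ of $c$ is plain or belongs to a $\sigma$-source. Suppose also that $c$ belongs to a $\sigma$-source, or to a stretch of at most $\mu$ plain columns between two $\sigma$-sources. Then $R(c,t)=L(c,t)=\sigma$ for $2\mu\le t\le3\mu$. If $c$ is mixed, then also $S(c,t)=\sigma$ at these times.
\end{lemma}

\begin{proof}
These messages depend only on columns within distance $3\mu$. We may therefore assume that the ladder is infinite and consists of plain columns and $\sigma$-sources. We prove three statements by induction on $t$.
\begin{enumerate}[label=(\roman*)]
\item A plain column sends $\sigma$ both ways whenever $\pi=\sigma$.
\item All nine messages of a seed equal $\sigma$.
\item A gate sends $\sigma$ both ways.
\end{enumerate}
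All three hold at time $1$. By the induction hypothesis, every column receives $\sigma$ from both sides whenever $\pi=\sigma$ there. This gives (i), and it gives (iii) as in Lemma \ref{lem:gate}(b). In a reversed column of a seed, either $f=\sigma$ or the input from outside the seed is $\sigma$, and the other two inputs are $\sigma$. The middle column has three inputs equal to $\sigma$. This gives (ii).

The argument of Lemma \ref{lem:wire} now shows that $R=L=\sigma$ on a stretch of at most $\mu$ plain columns between sources from time $\mu+2$ on. Hence $S=\sigma$ there from time $\mu+3$ on.
\end{proof}

\section{A boundary that runs a program}\label{sec:machine}

Fix an instance $(\Phi,z^0,i_0)$ of the iterated circuit problem. We translate it into a program for a moving tape, then into a recursion on unions of intervals, and finally into a boundary configuration.

\subsection{A moving tape}

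Let $Q\ge8$ and $W=6Q$. The tape has \emph{slots} $1,\dots,W$, whose contents in \emph{frame} $n$ are bits $y_n(s)$, all zero in frame $0$. We set $y_n(W+1)=1$, and $y_n(s)=0$ for $s\le0$. A \emph{program} is a sequence of sets $\mathcal O_n\subseteq\{2,\dots,W-1\}$ and $\mathcal A_n\subseteq\{1,\dots,W\}$. For $n\ge1$ it acts by
\begin{equation}\label{eq:tape}
\begin{aligned}
h_n(s)&=y_{n-1}(s+1)\vee\big([s\in\mathcal O_n]\wedge h_n(s-1)\big),\\
y_n(s)&=h_n(s)\wedge\big([s\notin\mathcal A_n]\vee y_{n-1}(s+1-Q)\big).
\end{aligned}
\end{equation}
There is an \emph{alarm} in frame $n$ if $h_n(1)=1$.

\begin{lemma}[\textbf{Tape Program}]\label{lem:tape}
One can compute in polynomial time numbers $Q$ and $H$, both polynomially bounded, and a program with the following properties. The program is $H$-periodic, except that one slot $s_*$ is deleted from one set $\mathcal A_{n_*}$ with $n_*\le H$. An alarm occurs if and only if $\Phi^r(z^0)_{i_0}=1$ for some $r$. If $r$ is the least such number, no alarm occurs before frame $rH$.
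\end{lemma}

\begin{proof}
Say that slot $s$ holds \emph{cell} $n+s$ in frame $n$. In these terms, (\ref{eq:tape}) says that new cells enter with value $1$ and keep their values unless they are operated on. An OR operation on cell $i$ takes its OR with cell $i-1$, and these operations are performed from left to right within a frame. An AND operation on cell $i$ takes its AND with cell $i-Q$. Arrange the cells in rows, with row $j$ consisting of cells $jQ+1,\dots,(j+1)Q$. An AND operation then reads the cell in the same position of the previous row.

We simulate $Q$ registers $z_1,\dots,z_Q$ with instructions of the forms
$$z_i\leftarrow\bigvee_{l\in F}z_l\qquad\text{and}\qquad z_i\leftarrow z_i\wedge\bigvee_{l\in F}z_l,\qquad F\subseteq\{1,\dots,Q\}.$$
Instruction number $j$ uses frames $2Qj+1,\dots,2Qj+8$ and the rows $2j+2,\dots,2j+5$, which we call $Y_0,Y_1,Y_2,Y_3$. During these frames the four rows lie in slots $2,\dots,W-1$. For $j\ge1$, the instruction begins with $Y_0$ all zero, the registers in $Y_1$, and $Y_2,Y_3$ all one. Its eight frames do the following.
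\begin{enumerate}[itemsep=0pt]
\item AND on $Y_2$.
\item AND on $Y_3$, skipping position $i$ for an instruction of the first form.
\item AND on the positions of $Y_1$ outside $F$.
\item AND on the positions of $Y_2$ outside $F$.
\item OR on all cells of $Y_1\cup Y_2$ but the first.
\item AND on position $i$ of $Y_3$.
\item AND on $Y_1$.
\item AND on $Y_2$.
\end{enumerate}
Steps 1 and 2 copy the registers. Steps 3 and 4 clear the positions outside $F$, so after step 5 every cell of $Y_2$ equals $\bigvee_{l\in F}z_l$. Step 6 leaves the new registers in $Y_3$. Steps 7 and 8 clear $Y_1$ and $Y_2$, as the next instruction requires. For $j=0$ all four rows are zero and stay zero, so the registers start at zero.

With these instructions every cell is zero when it reaches slot $1$. To \emph{report} $z_{i_0}$, we run an instruction of the second form with $F=\{i_0\}$, omit step 6, and skip one cell in step 8. If $z_{i_0}=0$, this changes nothing. Otherwise a cell with value $1$ drifts to slot $1$ and causes an alarm.

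Use one register for each input and each gate of $\Phi$, and a further register $z_*$. Starting with instruction number $1$, repeat the following loop.
\begin{itemize}[itemsep=0pt]
\item Set $z_*$ to the empty OR.
\item Set $z_i\leftarrow z_i\vee z_*$ for each input $i$ with $z^0_i=1$.
\item Report $z_{i_0}$.
\item Evaluate $\Phi$ and copy its outputs to its inputs.
\end{itemize}
Let $H$ be $2Q$ times the number of instructions in the loop. In instruction number $1$ only, omit step 6. Then $z_*=1$ in the first pass and $z_*=0$ in later passes, so successive passes report $\Phi^r(z^0)_{i_0}$ for $r=0,1,\dots$
\end{proof}

\subsection{The tape as a train of pulses}

Set
$$\delta=16(W+1),\qquad q=16(Q-1),\qquad \ell=3\delta+1,\qquad b=\ell-17.$$
Slot $s$ is represented by the interval $I_s=[16s,16s+5]$. The program is represented by two \emph{masks}, whose components we call \emph{windows}:
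\begin{align*}
M_n&=\bigcup_{s=1}^{W-1}[16s-2,16s+7]\ \cup\bigcup_{s\in\mathcal O_n}[16s-10,16s-1]\ \cup\ [16W-2,\ell]\ \cup\ [\ell+5,3\ell],\\
M'_n&=\bigcup_{s\in\{1,\dots,W\}\setminus\mathcal A_n}I_s\ \cup\ [\delta,\delta+q+5]\ \cup\ [\ell-3,3\ell].
\end{align*}
The last window of each mask is its \emph{spare window}. It plays no part in the computation and will absorb echoes.

Let $C_0=C_0'=\emptyset$, $D_0=[\delta-20,\ell]$, $D_0'=[\delta,\ell+q]$ and $E_0=[\delta,\ell]$. For $n\ge1$, define
\begin{equation}\label{eq:ideal}
\begin{aligned}
C_n&=M_n\cap(D_n+4), & D_n&=C_n\cup(E_{n-1}-20),\\
C'_n&=M'_n\cap(D'_{n-1}-\delta), & D'_n&=C'_n\cup(E_{n-1}+q), & E_n&=D_n\cap D'_n.
\end{aligned}
\end{equation}
The first line determines $C_n$ and $D_n$ from left to right. Every component of every set here begins at an even integer and ends at an odd integer.

\begin{lemma}[\textbf{Pulse Trains}]\label{lem:ideal}
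For all $n$, the set $E_n$ is the union of $[\delta,\ell]$ and the intervals $I_s$ with $1\le s\le W$ and $y_n(s)=1$. Also $[\delta-20,\ell]\subseteq D_n$ and $[\delta,\ell+q]\subseteq D'_n$. For $n\ge1$, the set $C'_n$ is $M'_n$ without its spare window. Before the first alarm $C_n\subseteq[32,\ell]$, and in a frame with an alarm $[16,23]\subseteq C_n$.
\end{lemma}

\begin{proof}
We use induction on $n$. The set $E_{n-1}-20$ consists of $[16W-4,\ell-20]$ and the intervals $[16s-4,16s+1]$ with $0\le s<W$ and $y_{n-1}(s+1)=1$. These intervals are longer than $4$, so the first line of (\ref{eq:ideal}) prolongs each of them, for $s\ge1$, to the end of the window that it meets. The gaps of $M_n$ are longer than $4$, so the prolongation stops there. Slots $s-1$ and $s$ share a window exactly when $s\in\mathcal O_n$. Hence, for $1\le s\le W$, the set $D_n$ contains $[16s-4,16s+7]$ if $h_n(s)=1$ and misses it otherwise. It also contains $[16W-4,\ell]$ and ends at $\ell$. The claims on $C_n$ follow as well.

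The set $D'_{n-1}-\delta$ contains $[0,2\delta+q+1]$ and ends there, before $\ell-3$. This identifies $C'_n$. Since $I_s+q=I_{s+Q-1}$, the set $D'_n$ consists of $[\delta,\ell+q]$ and those $I_s$, $1\le s\le W$, for which $s\notin\mathcal A_n$ or $y_{n-1}(s+1-Q)=1$. Intersecting with $D_n$ gives (\ref{eq:tape}).
\end{proof}

The choice of $b$ has the following consequence. Before the first alarm, $C_n+b$ and $C'_n+b$ lie in the respective spare windows, at distance at least $2$ from their ends. At an alarm, $C_n+b$ contains $[\ell-1,\ell+6]$, which covers the gap in front of the spare window of $M_n$.

\subsection{The boundary configuration}

The ladder has eleven gates, with alternating signs:
$$\overset{+}{\gZ}\quad\overset{-}{\gA}\quad\overset{+}{\gB}\quad\overset{-}{\gC}\quad\overset{+}{\gD}\quad\overset{-}{\gE}\quad\overset{+}{\gD'}\quad\overset{-}{\gC'}\quad\overset{+}{\gB'}\quad\overset{-}{\gA'}\quad\overset{+}{\gZ'}$$
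The five middle gates form the \emph{core}, which carries out (\ref{eq:ideal}). The masks circulate in the wires $\gA\gB$ and $\gB'\gA'$, and are loaded from the two outermost wires.

From now on, times and distances are measured in \emph{ticks} of $w$ iterations or $w$ columns, where $w$ is chosen below. Put
$$g=24\delta,\qquad P=Hg,\qquad T=g+100P^2,\qquad \rho=\frac{\ell-\delta+20}2,\qquad\rho'=\frac{\ell-\delta+q}2.$$
The wires are given in the following table, where ``painted'' is explained below.
\begin{center}
\begin{tabular}{lll}
wire & length in ticks & contents\\\hline
$\gZ\gA$, $\gA'\gZ'$ & $\Lambda$, $\Lambda'$ & painted with the masks\\
$\gA\gB$, $\gB'\gA'$ & $P/2-2/w$ & plain\\
$\gB\gC$, $\gC'\gB'$ & $3P+b/2$ & plain\\
$\gC\gD$ & $2$ & plain\\
$\gD\gE$ & $(T-20)/2$ & painted $+$ within $\rho$ of $\gD$, and $-$ elsewhere\\
$\gE\gD'$ & $(T+q)/2$ & painted $+$ within $\rho'$ of $\gD'$, and $-$ elsewhere\\
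$\gD'\gC'$ & $(T-\delta)/2$ & painted $+$ within $\rho'$ of $\gD'$, and $-$ elsewhere
\end{tabular}
\end{center}

For a core gate $\gX$, let $\theta_\gX$ be $(T-\delta-\ell)/2$ minus the distance from $\gX$ to $\gE$. At $\gX$, the time $\theta_\gX+nT+u$ is called \emph{position $u$ of frame $n$}. The shifts in (\ref{eq:ideal}) then express the round trip times $4$, $T-20$, $T+q$ and $T-\delta$ of the core wires. The sets $D_0$ and $D'_0$ correspond to the times $[-\rho,\rho]$ and $[-\rho',\rho']$.

Using the periodic program, extended to all $n\in\mathbb Z$, define the $P$-periodic sets
$$M=\bigcup_n(M_n+\theta_\gC+ng),\qquad M'=\bigcup_n(M'_n+\theta_{\gC'}+ng).$$
Then add to $M'$ the exceptional windows $I_{s_*}+\theta_{\gC'}+n_*T-jP$ for $j\ge0$. Since $T\equiv g\pmod P$, in every frame $n\ge1$ the sets $M$ and $M'$ agree with $M_n$ and $M'_n$ at the positions $-\delta\le u\le23\delta$.

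Let $\Delta=(7P+b)/2$. The point of $\gZ\gA$ at distance $\theta$ from $\gA$ is painted $+$ if $\theta+\Delta\in M$, and $-$ otherwise. Choose $\Lambda\in[20P,21P]$ with $\Lambda+\Delta\equiv\theta_\gC+6\ell\pmod g$, so that this wire ends far from every window. Treat $\gA'\gZ'$ in the same way, using $M'$ and $\theta_{\gC'}$, but with $\Lambda'\in[(H+1)T,(H+1)T+P]$.

Let $\Gamma$ be the sum of the ten lengths, rounded up and with the terms $-2/w$ dropped. Put
$$\mu=200W\Gamma,\qquad w=\mu^2,\qquad\kappa=10\Gamma\mu,\qquad\text{so that}\quad(3W+1)\kappa<w/4.$$
To \emph{paint} a wire, we insert seeds into a plain wire, each having in class $\eta=1$ the color prescribed at its center. We leave between $1$ and $\mu$ plain columns between consecutive seeds or gates. The color of a seed depends only on a parity, so all gaps but the last two can have $\mu-1$ or $\mu$ columns. Each wire then has at most $5\Gamma\mu$ changes of column type. This completes the boundary configuration. It has polynomial length and can be computed in polynomial time.

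We say that a value is sent or received on an interval \emph{up to $e$ iterations} if this happens at all times of the interval that are more than $e$ iterations from its ends. By Lemma \ref{lem:wire}, crossing a wire adds less than $\kappa-1$ to $e$.

Lemma \ref{lem:seed} applies to painted columns at least $4\mu$ away from color changes, from gates of the opposite sign, and from the ends of the ladder. Together with Lemma \ref{lem:wire} for $t_0=2\mu$, it shows that a gate first receives from a painted wire, at time $\theta$, the color painted at distance $\theta$, up to $\kappa/2+8\mu$ iterations. In class $-1$ it receives the opposite color. In class $1$ the paint next to each core gate agrees with the sign of that gate, so the painted values are followed without a break by the values that the gate sends.

\subsection{Storing the masks}

The next lemma also holds with primes on all gates, on $M$ and on $\Lambda$.

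\begin{lemma}[\textbf{Stored Masks}]\label{lem:mask}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item From time $20P$ on and up to $\kappa$ iterations, $\gC$ receives $+$ from $\gB$ on each window of $M$ in class $1$, and on the intervals $[3\ell+1,5\ell]+\theta_\gC+P\mathbb Z$ in class $-1$.
\item In class $1$, suppose that between times $P$ and $\theta_1$ the gate $\gC$ sends $+$ to $\gB$ only at times $\theta$ for which $[\theta+b-1,\theta+b+1]$ lies in a spare window. Then between times $20P$ and $\theta_1+P$, it receives $-$ from $\gB$ on each gap of $M$, up to $\kappa$ iterations.
\item In either class, suppose that after time $\Lambda+1$ the gate $\gC$ sends $+$ to $\gB$ on an interval $I$. Then it receives $+$ from $\gB$ on $I+b+jP$ for every $j\ge6$, up to $\kappa$ iterations.
\item In either class, suppose that after time $\Lambda+1$ the gate $\gC$ receives $+$ from $\gD$ for $T/4$ consecutive ticks. Then from the end of this period on, it always receives $+$ from $\gB$.
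\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:reflect}, an aligned pulse makes a round trip in $\gA\gB$ in exactly $P$ ticks and without loss, under the following conditions. For a $+$ pulse, $\gA$ must receive $+$ from $\gZ\gA$ while the pulse arrives and for two more iterations. For a $-$ pulse, $\gB$ must likewise receive $-$ from $\gB\gC$. At each arrival $\gB$ also passes the pulse on, by Lemma \ref{lem:gate}, and it reaches $\gC$ a time $\Delta$ after leaving $\gA$. Aligning a pulse and passing it on cost a bounded number of iterations, and this cost does not accumulate. Note also that $\gA$ receives $+$ from $\gZ\gA$ on $[\Lambda,\infty)$, up to $\kappa$ iterations.

(a) Let $I$ be one of the stated intervals. Each translate $I-\Delta-jP$, $j\ge0$, that consists of positive times either corresponds to a stretch of $\gZ\gA$ whose seeds have color $+$ in the given class, or lies after $\Lambda+1$. Choose the translate that begins in $[P,2P)$. By Lemma \ref{lem:gate}(b), $\gB$ sends $+$ toward $\gA$ during the first $3P$ ticks, so a $+$ pulse arrives at $\gA$ on this translate. It then circulates, and reaches $\gC$ on $I$.

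(b) Let $I$ be a gap that ends after time $20P$. The values that $\gB$ receives from $\gC$ when a pulse for $I$ arrives were sent on $I-6P-b$, up to a few iterations. These values are $-$ by hypothesis, because the spare windows are $P$-periodic. It remains to see that $\gA$ sends such a pulse. If $I-\Delta$ ends before $\Lambda$, then $\gA$ receives $-$ from the painted wire on $I-\Delta$ and passes it on. Otherwise, a translate of $I-\Delta$ by a multiple of $P$ lies in $[\Lambda-2P,\Lambda]$. It also corresponds to a gap, since the exceptional windows are over by then. The pulse sent on this translate circulates, as its condition at $\gB$ holds on each arrival by the same argument.

(c) The pulse reaches $\gB$, which sends it both ways. One copy returns to $\gC$ after a round trip of $6P+b$ ticks. The other circulates in $\gA\gB$ forever.

(d) By (a), in either class there is an interval $J$ longer than $b+2$ such that $\gC$ receives $+$ from $\gB$ on all translates $J+jP$ after time $20P$. While $\gC$ receives $+$ from $\gD$, it sends such a translate back. By (c), within $10P$ ticks the same property holds with $J$ lengthened by $b-1$. After at most $P$ such rounds the translates overlap, and $10P^2<T/4$.
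\end{proof}

\subsection{Following the pulse trains}

The \emph{ideal signal} of a core gate $\gX$ is the function of time $\theta\ge0$ that equals $+$ at the positions $X_n$ of each frame $n\ge0$, and $-$ elsewhere. Here $X_n$ is the set in (\ref{eq:ideal}) with the same letter as the gate.

\begin{lemma}[\textbf{Tracking}]\label{lem:track}
In class $1$, consider a core gate at a time $\theta\ge1$ that is at least $1/4$ tick from the jumps of its ideal signal. If the ideal signal is $+$, the gate sends $+$ both ways. If it is $-$, the gate sends $-$ both ways, provided that $\theta<\theta_\gC+nT$ for every frame $n$ with an alarm.
\end{lemma}

\begin{proof}
We first define the \emph{ideal inputs} of a core gate. From a core wire of length $d$, the ideal input at time $\theta\ge d$ is the ideal signal of the neighboring gate at time $\theta-d$. For $\theta<d$ it is the color painted at distance $\theta$, or the sign of the neighbor in the case of $\gC\gD$. The outer ideal inputs of $\gC$ and $\gC'$ are $+$ exactly on $M$ and $M'$.

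By (\ref{eq:ideal}) and the choice of paint, each ideal signal is the AND or the OR of its ideal inputs, according to the sign of the gate. The only exception is that $\gC$ is $-$ during the first $P$ ticks whatever its inputs. All inputs rise at even positions and fall at odd positions. So if an input jumps and the ideal signal does not, then the other input equals the sign of the gate for a full tick before and after.

\emph{Depth.} Give depth $1$ to the jumps of the masks and the paint. Give a jump of an ideal signal a depth one greater than the largest depth of an input jump at the same instant. We claim that all depths are at most $3W$. The proof of Lemma \ref{lem:ideal} shows the following for $n\ge1$.
\begin{itemize}[itemsep=0pt]
\item The jumps of $C'_n$ and the falling jumps of $C_n$ come only from the masks.
\item The jump of $E_n$ at $\ell$ comes only from $D_n$, and the jump of $D_n$ there comes only from $C_n$.
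\item The other jumps of $E_n$ lie in $[16,\delta]$ and come only from $D'_n$.
\item A jump of $D'_n$ comes only from $C'_n$ or from a jump of $E_{n-1}$ whose position is smaller by $q\ge16$.
\end{itemize}
Jumps in frame $0$ have depth at most $3$. Hence jumps of $E_n$ and $D'_n$ have depth at most $2W+6$. The remaining jumps of $D_n$ come from $E_{n-1}$ or from falling jumps of $C_n$, and the rising jumps of $C_n$ come from $D_n$. This proves the claim.

\emph{Induction.} We show by induction on time that each gate sends its ideal signal both ways, except within $j\kappa$ iterations of a jump of depth $j$. The induction starts at iteration $2\mu$. During iterations $2\mu$ to $3\mu$ each core gate sends its own sign, by Lemma \ref{lem:seed}.

The start needs separate treatment at three gates. Until time $3P$, the gates $\gC$ and $\gC'$ send $-$ into the core by Lemma \ref{lem:gate}(b). From time $P$ to time $21P$ they receive $-$ from the core, and so send $-$ both ways. We make no claim about what they send outward before time $P$, and the lemma is to be read with this exception. During the first three ticks the output of the plain wire $\gC\gD$ does not matter to $\gD$, which is then receiving $+$ from its right.

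In all other cases the actual inputs equal the ideal inputs, except within $(j+1)\kappa-1$ iterations of an input jump of depth $j$. For core wires this follows from the induction hypothesis and Lemma \ref{lem:wire}. For the masks it follows from Lemma \ref{lem:mask}(a) and (b). The hypothesis of (b) holds before the first alarm, by the induction hypothesis and the remark after Lemma \ref{lem:ideal}.

Away from input jumps, Lemma \ref{lem:gate}(a) now gives the ideal output. Within $(j+1)\kappa$ iterations of an input jump of depth $j$ there are two cases. If the ideal signal jumps there, its jump has depth at least $j+1$ and nothing is claimed. If it does not, the other input is at least $3/4$ tick from its own jumps and equals the sign of the gate, so Lemma \ref{lem:gate}(a) applies again.

Finally, the deduction of a $+$ output uses only $+$ inputs and Lemma \ref{lem:mask}(a). That half of the induction therefore continues after an alarm.
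\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The messages between sites of $B$ have at most $3^{6N}$ joint states, and they determine all other messages at the next iteration. We can therefore reach and inspect the eventual cycle in polynomial space. The minimum of $O$ and the local solutions can be computed by dynamic programming. So all three problems are in PSPACE.

For hardness, take the boundary of Section \ref{sec:machine} and let $i$ be a site of $\gE$. By Proposition \ref{prop:map}, the unique global solution is all black and $o^*_i=2$. We show that all three answers are no if there is no alarm, and yes if there is one. By Lemma \ref{lem:tape}, this proves hardness.

We use one observation twice. Suppose that in some class all core gates eventually send $+$ both ways forever. Then so do $\gB$ and $\gB'$, and then $\gA$ and $\gA'$. By Lemma \ref{lem:wire} and (\ref{eq:col}), all messages $R,L,S$ of that class are eventually $+$.

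\medskip
\emph{Case $\eta=1$, no alarm.} By Lemma \ref{lem:track}, $\gE$ receives $+$ from both sides at positions $[\delta+1,\ell-1]$ of every frame, and it receives $-$ from both sides between frames. So $\hat o^t_i$ takes each of the values $2$ and $-4$ infinitely often, and all three answers are no.

\medskip
\emph{Case $\eta=1$, alarm in frame $n_0$.} By Lemmas \ref{lem:ideal} and \ref{lem:track}, $\gC$ sends $+$ to $\gB$ at positions $[16.25,22.75]$ of frame $n_0$. This happens after time $\Lambda+1$. By Lemma \ref{lem:mask}(c), the pulse is stored and closes the gap in front of a spare window. Together with Lemma \ref{lem:mask}(a), this shows that for $v=3\ell-1$,
\begin{equation}\label{eq:grow}
\gC\text{ receives $+$ from $\gB$ on }[\delta,v]+\theta_\gC+n_0T+jP\text{ for all large }j.
\end{equation}

Suppose that (\ref{eq:grow}) holds for some $v\ge3\ell-1$, and take a late frame $n\equiv n_0\pmod H$. By Lemma \ref{lem:track}, $\gD$ sends $+$ at positions $[\delta,\delta+10]$. This is longer than the round trip in $\gC\gD$, so $\gC$ and $\gD$ keep each other at $+$ for as long as $\gC$ receives $+$ from $\gB$. Thus $\gC$ sends $+$ to $\gB$ at positions $[\delta+5,v]$. Since $\delta+b+6<v$, Lemma \ref{lem:mask}(c) gives (\ref{eq:grow}) with $v+b-1$ in place of $v$.

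Once $v>\delta+P$, the gate $\gC$ eventually receives only $+$ from $\gB$. From the next frame on, $\gC$ and $\gD$ send $+$ forever.

Now $\gE$ returns every $+$ pulse that comes from $\gD'$. If $\gD'$ sends $+$ at positions $[\delta+1,v]$ of a late frame, with $v\ge\ell$, then it sends $+$ at positions $[\delta+q+2,v+q-1]$ of the next frame. By Lemma \ref{lem:track} it also sends $+$ at positions $[\delta+1,\ell+q-1]$ of every frame. So $v$ grows without bound, and $\gD'$ eventually sends $+$ forever. By Lemma \ref{lem:mask}(d), so does $\gC'$. The observation now shows that class $1$ converges to all $+$.

\medskip
\emph{Case $\eta=-1$.} We show that this class converges to all $+$ for every instance. The painted colors are reversed, so $\gD$ and $\gD'$ send $+$ throughout $J=[3\delta,T/2-\delta]$. By Lemma \ref{lem:mask}(d), $\gC$ receives only $+$ from $\gB$ after time $22P+T/4$. This time is well before the end of $J$, so $\gC$ and $\gD$ keep each other at $+$ forever. In particular, $\gD$ sends $+$ at all times after $3\delta$.

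The wire $\gE\gD'$ is more than one tick longer than $\gD\gE$. Hence $\gE$ returns the pulse that $\gD'$ sent on $J$, and this pulse circulates between them, losing at most two ticks per round trip. After $H+2$ round trips it is still longer than $T/3$, and time $\Lambda'+1$ has passed. The gate $\gD'$ also sends the pulse to $\gC'$, so by Lemma \ref{lem:mask}(d), $\gC'$ thereafter receives only $+$ from $\gB'$.

From the next round trip on, both neighbors return the pulse. If $\gD'$ sends it on $[u,v]$, then $\gD'$ next sends $+$ on $[u+T-\delta+1,\,v+T+q-1]$. The length grows by $\delta+q-2$ each time, so successive pulses eventually overlap. All core gates then send $+$ forever, and the observation applies.

\medskip
If there is an alarm, both classes therefore converge to all $+$. Every estimate converges to $2$ or $4$, and $\hat o^t_i$ converges to $2=o^*_i$. All three answers are yes.

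For the last two statements of the theorem, let $\Phi$ be a $k$-bit counter started at zero, made monotone by storing each bit together with its complement. Then $N$ is polynomial in $k$. If $i_0$ is the leading bit, there is an alarm, but not before frame $2^{k-1}$. Until then $\hat o^t_i$ changes sign in every frame. If instead $i_0$ is an extra bit that always stays zero, there is no alarm. The pulses sent by $\gE$ then display each of the $2^k$ counter values infinitely often, so the eventual cycle contains at least $2^k$ states. \qed

\section{The square block}\label{sec:square}

We end with the block shape studied in \cite{wang2017}.

\begin{proposition}\label{prop:square}
Let $B=\{1,\dots,N\}^2$ with $N=2k+3\ge5$. Suppose that the boundary is black at both ends of the three middle rows, of the three middle columns, and of rows $1$ and $N$. Then, whatever the other $4N-16$ boundary values, all messages between sites of $B$ converge to $+1$, and LBP colors the whole block black. If the other boundary values are white, every global solution has at most $64$ black sites.
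\end{proposition}

\begin{proof}
The middle rows and columns form a cross, made of a central $3\times3$ square and four arms. A site at distance $a$ from $\partial B$ sends only zeros before iteration $a$. We prove two statements by induction on $t$.
\begin{enumerate}[label=(\roman*)]
\item All messages between sites of the cross are nonnegative.
\item For $t\ge a$, the three sites of an arm at distance $a$ from $\partial B$ send $+1$ toward the center, and the middle one sends $+1$ to the other two.
\end{enumerate}
At time $t\ge a$, each of these three sites receives $+1$ from the boundary side and a nonnegative value from the center side. All inputs of the middle site are nonnegative. The two lateral inputs of each of the other sites have a nonnegative sum, since both are zero for $t=a$, and the one from the middle site is $+1$ for $t>a$. The central sites have only nonnegative inputs. Both statements now follow from (\ref{eq:bp}).

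Each corner of the central square thus eventually has two inputs $+1$ and two nonnegative inputs, so it sends $+1$ in all directions. The same follows for the other central sites. An arm site that receives $+1$ from both the center side and the boundary side also sends $+1$ in all directions. Working outward, we find that every site of the cross eventually does so forever.

Consider the southwest quadrant; the others are symmetric. A site that receives $+1$ from the north and the east sends $+1$ to the south and the west. By induction from the cross, which is the forward convergence argument of \cite{wang2017}, every site of the quadrant eventually receives $+1$ from the north and the east forever. Site $(1,1)$ also receives $+1$ from the boundary, and a site with three inputs $+1$ sends $+1$ in all directions. Induction on the distance from $(1,1)$ proves the first claim.

If the rest of the boundary is white, the all-white configuration has $16$ odd bonds. The black set of a global solution therefore has perimeter at most $32$, made up of at most $16$ odd bonds and at most $16$ edges to black boundary sites. If it meets $r$ rows and $c$ columns, then $2r+2c\le32$, so it has at most $rc\le64$ sites.
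\end{proof}

\end{document}
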